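# Seeking Without a Model: Multi-Agent Online Source Seeking Under Unknown Positive Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $I$ agents must keep occupying the largest values of a moving field on $N$ sites, using noisy local measurements. Earlier regret guarantees for this task require the transition matrices of the field. We remove this requirement when the matrices are entrywise nonnegative, as they are for the transport of heat or pollutants. The key is a sharp structural theorem: up to a small error, the outputs of all power-bounded positive systems with $N$ states lie in one explicit space of dimension $\widetilde\Theta(N^3)$. Without positivity, the dimension is linear in the horizon $K$. From this we obtain a polynomial-time algorithm with regret
$$\mathrm{poly}(N)\cdot\widetilde O\big(\sqrt K+C+B^{1/3}K^{2/3}+W^{1/5}K^{4/5}\big),$$
where $C$, $B$ and $W$ measure external disturbances, internal disturbances and drift of the dynamics. The algorithm knows neither the matrices nor these budgets. All four rates are optimal. On a class that includes diffusion-dominated transport, so is the dependence on $N$ and $I$.

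## I. Introduction

In online source seeking, agents measure an unknown field at the places they visit and try to stay on its largest values. Gradient methods find only local extrema. Confidence-bound methods search globally, and were developed first for static fields [3] and then for fields with known linear dynamics [2].

Du, Qian, Claudel and Sun [1] identified the need for an exact model as a central weakness of this approach. They allowed either an external disturbance, which affects only what is measured, or an internal one, which is carried along by the dynamics. The regrets they state are $\widetilde O(N^2\sqrt K+N^{5/2}C)$ and $\widetilde O(N^2B^{1/3}K^{2/3})$, respectively. Their algorithm is told the type and size of the disturbance, and it still needs every transition matrix. A fixed error in those matrices can make $B$ proportional to $K$, which voids the guarantee.

This paper asks whether the model can be removed altogether. Identifying it is difficult, because exploration costs regret and fitting a trajectory is a nonconvex problem. Treating the motion as arbitrary drift also fails, since a cyclic flow moves the maximum in every round. We use a property that [1] leaves unused: concentrations are transported by nonnegative matrices. Such a matrix can sustain oscillations only near a short, known list of frequencies.

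### A. Related Works

With known matrices, the problem is a linear bandit with changing actions. Corruptions are treated in [9], [10]. For drift, the proof in [1] bounds the norm of a nonsymmetric product by its eigenvalues (step (8.d) there), an argument found invalid in [4]. The rate $B^{1/3}K^{2/3}$ for changing actions is obtained in [5], with known features and known $B$, by treating drift as misspecification. We adopt that viewpoint. Our lower bounds use the block constructions of [6], [13].

Without a model, there are results for piecewise polynomial means [11], periodic means [12] and unknown oscillators [14]. Latent linear systems driven by Gaussian noise are studied in [15], [16]. For one agent and no disturbances, contextual bandit methods [17] applied to a net of all models give regret of order $\sqrt K$, but the net is exponentially large in $N$.

Replacing an unknown system by a fixed space of sequences is the idea of spectral filtering, which covers symmetric matrices [18] and eigenvalues near the real axis [19]. Positive matrices can have eigenvalues all around the unit circle. Dmitriev and Dynkin [20] and Karpelevich [21] located these eigenvalues using invariant polygons. We adapt that idea to bound the resolvent directly. Going through eigenvalues and general resolvent estimates [22], [23] would lose a further power of $N$. The resolvent condition we use, and the accompanying contour argument, come from the theory of Ritt operators [24].

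The learning components adapt three known devices: online Lewis weights [25], independent elimination levels [26], and random replays at many scales [7], [8]. We prove the versions we need.

### B. Statement of Contributions

1. We prove a resolvent bound with constant $O(N)$ for all stochastic matrices. It shows that the smallest linear model shared by all positive systems has dimension $\widetilde\Theta(N^3)$ (Theorem 1).
2. We give a polynomial-time algorithm for unknown, time-varying positive dynamics under both disturbances at once (Theorem 2). Its powers of $N$ are no larger than those stated in [1] for a known model.
3. We prove lower bounds that match all four rates (Theorem 3).

## II. Problem Statement

### A. Unknown Dynamics with Non-Stochastic Disturbances

There are $N$ sites and $K\ge2$ rounds. The field $\phi_k$ and its measurable version $\tilde\phi_k$ obey
$$\phi_{k+1}=A_{k+1}\phi_k+\delta_k,\qquad \tilde\phi_k=\phi_k+\xi_k .$$
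Here $\xi_k$ and $\delta_k$ are the disturbances of Types I and II in [1]. With $A_1:=A_2$, define
$$C=\sum_k\|\xi_k\|_1,\qquad B=\sum_k\|\delta_k\|_1,\qquad W=\sum_{k,s,s'}|A_{k+1}(s,s')-A_k(s,s')|.$$

**Assumption 1.** All these sequences are fixed before the run, and $\phi_k,\tilde\phi_k\in[0,1]^N$.

**Assumption 2.** Each $A_k$ is *admissible*: its entries are nonnegative, and $\|A_k^j\|_1\le\kappa$ for all $j\ge0$ in the induced norm.

*Remark 1.* Monotone discretizations of convection–diffusion equations are nonnegative, and $\kappa=1$ if no mass is created. Unlike [1], we allow decaying modes and singular matrices.

### B. Multi-Agent Source Seeking

In round $k$ the agents occupy a set $p_k$ of $I\le N$ sites. For $s\in p_k$ they observe and share $z_k(s)=\tilde\phi_k(s)+n_k(s)$. The noises are independent centered Gaussians of variance at most $1$. Writing $\phi(p)=\sum_{s\in p}\phi(s)$, the regret is
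$$R_K=\sum_{k=1}^K\Big(\max_{|p|=I}\phi_k(p)-\phi_k(p_k)\Big).$$

Fix $\varepsilon\in(0,1)$ and put $\iota=\lceil c_0\log(2\kappa NK/\varepsilon)\rceil$, where $c_0$ is a large absolute constant. We write $a\lesssim b$, or $a=\widetilde O(b)$, if $a\le\iota^cb$ for an absolute constant $c$. "With high probability" means except with probability $(NK)^{O(1)}e^{-\iota}$.

## III. Development of the Online Algorithm

### A. One Model for All Positive Systems

Let $d_Q(\theta)=\min\{|\theta-2\pi p/q|:p\in\mathbb Z,\ 1\le q\le Q\}$.

**Proposition 1.** Let $P$ be a nonnegative $N\times N$ matrix with row sums at most $1$. For all $\theta\in\mathbb R$ and $x\in\mathbb C^N$,
$$\|(e^{\mathrm i\theta}-P)x\|_\infty\ge\frac{d_{26N}(\theta)}{26N}\,\|x\|_\infty .$$

*Proof:* See Appendix I-A.

For $Q\le26N$ and $\nu\ge1$, say that an admissible $A$ has *type* $(Q,\nu)$ if some norm with $\|x\|_*\le\|x\|_1\le2\kappa NK\|x\|_*$ satisfies
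$$\|(e^{1/K+\mathrm i\theta}-A)^{-1}\|_*\le\nu/d_Q(\theta)\quad\text{for all }\theta. \tag{1}$$

**Proposition 2.** Let $A$ be admissible.

(a) $A$ has type $(26N,26N)$.

(b) If its diagonal entries are at least $\alpha>0$, it has type $(1,O(N/\alpha))$.

(c) If, in addition to (b), $A$ is doubly stochastic and $|\mathrm{Im}\,x^*Ax|\le \mathrm{Pe}\cdot\mathrm{Re}\,x^*(\mathrm{Id}-A)x$ for all $x\in\mathbb C^N$, it has type $(1,O((1+\mathrm{Pe})/\alpha))$.

*Proof:* See Appendix I-B.

The number $\mathrm{Pe}$ compares convection with diffusion, and is zero for symmetric $A$.

Our model consists of polynomials on residue classes. Define
$$x_k=2^{\iota^2}\big(k^j\,\mathbf 1[k\equiv p \bmod q]\big)_{0\le j<\iota,\ 0\le p<q\le Q}\in\mathbb R^D .$$
Then $D\le\iota Q^2$ and $1\le\|x_k\|_2\le2^{2\iota^2}$.

**Lemma 1.** For $1\le a\le K$, the rounds $a,\dots,K$ split into $O(\nu\log K)$ intervals with the following property. For each interval, each $A$ of type $(Q,\nu)$, each $\phi\in[0,1]^N$ and each site $s$, some $v$ with $\|v\|_2\le1$ satisfies
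$$|(A^{k-a}\phi)(s)-\langle v,x_k\rangle|\le\varepsilon/(NK)$$
throughout that interval.

*Proof:* See Appendix I-C.

**Theorem 1.** There is an explicit subspace of $\mathbb R^K$ of dimension $O(N^3\iota\log K)$ that approximates, with uniform error $\varepsilon$, every sequence $((A^k\phi)(s))_{0\le k<K}$ with $A$ admissible and $\phi\in[0,1]^N$. If $K\ge N^3$ and $\varepsilon\le1/16$, every such subspace has dimension $\Omega(N^3)$.

*Proof:* See Appendix I-D.

### B. Estimation of the Environment States

A *predictor* with accuracy $\lambda\in(0,1]$ is attached to one site $s$ and is shown some of the rounds. Sums over $t$ below range over shown rounds. A shown round $k$ is given the integer *layer*
$$j_k=\min\{j>-2\iota^2:\ x_k^\top V_{k,j}^{-1}x_k>4^{-j}\},\qquad V_{k,j}=\mathrm{Id}+\sum_{t<k,\ j_t\le j}2^{j_t}x_tx_t^\top .$$
Let $\beta=64\iota^2/\lambda^2$. With probability $\rho_k=\min\{1,\beta2^{-j_k}\}$, the predictor *requests* a measurement and records $y_k=z_k(s)/\rho_k$. Otherwise it records $y_k=0$ and predicts
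$$\hat\phi_k=\sum_{t<k,\ j_t\le j_k}a_{k,t}\,y_t,\qquad a_{k,t}=2^{j_t}x_k^\top V_{k,j_k}^{-1}x_t .$$

**Lemma 2.** Suppose the shown rounds are independent of the predictor's coins and measurement noises. With high probability it makes $\lesssim D/\lambda^2$ requests, and for all $b$ and all $\|v\|_2\le1$,
$$\sum_{\text{predicted }k\le b}\big(|\hat\phi_k-\tilde\phi_k(s)|-\lambda\big)_+\lesssim D+\sqrt D\sum_{\text{shown }k\le b}|\tilde\phi_k(s)-\langle v,x_k\rangle| .$$

*Proof:* See Appendix II-A.

### C. Multi-Agent Online Source Seeking with Audits

A *seeker* with horizon $n$ has a predictor of accuracy $\lambda_\ell=2^{-\ell}$ for each site and each level $1\le\ell\le\ell^*$. Here $\ell^*$ is the largest integer with $4^{\ell^*}\le\max\{1,nI/(DN)\}$.

Within a round, a site is *undecided* until it receives an agent or is discarded, and $m$ is the current number of free agents. The seeker performs two steps for each $\ell=1,\dots,\ell^*$.

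- **(a)** Show the round to the level-$\ell$ predictors of the undecided sites, in a fixed order. A site whose predictor makes a request receives an agent. Stop altogether once $m=0$.
- **(b)** Let $\tau$ be the $m$-th largest prediction among undecided sites. Those predicted above $\tau+2\lambda_\ell$ receive agents. Those predicted below $\tau-2\lambda_\ell$ are discarded.

Any remaining agents go to distinct undecided sites.

*Measured regret* means regret computed with $\tilde\phi$ in place of $\phi$. For an interval $J$, define the misfit
$$E(J)=\sum_s\min_{\|v\|_2\le1}\sum_{k\in J}|\tilde\phi_k(s)-\langle v,x_k\rangle| .$$

**Lemma 3.** Run a seeker with horizon $n$ on a fixed subset of the rounds $a,\dots,a+n-1$. With high probability, for every $b$, its measured regret up to round $b$ is $\lesssim\sqrt{DNIn}+\sqrt D\,E([a,b])$.

*Proof:* See Appendix II-B.

It remains to decide when to restart. Put $M=\iota^{c_1}\sqrt{DNI}$ for a large absolute constant $c_1$. Let $\mathcal T=\{0,1,2,4,\dots,2^{\lfloor\log_2K\rfloor}\}$ and $T=|\mathcal T|$.

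> **Algorithm 1.** Set $n=1$ and repeat until round $K$.
>
> **Step 1 (Launching).** The next $n$ rounds form a *stage*. Start a *main* seeker with horizon $n$. For each $L=1,2,4,\dots,n$, cut the stage into blocks of length $L$. Independently with probability $\sqrt{L/n}$, each block receives an *audit*, which is a fresh seeker with horizon $L$ and score $0$.
>
> **Step 2 (Measuring).** In round $k$, every running seeker proposes a set. Draw $\sigma_k$ uniformly from $\mathcal T$. Follow the audit of length $\sigma_k$ if one is running, and the main seeker otherwise. Only that audit, or the main seeker if $\sigma_k=0$, keeps the round. All other seekers erase it.
>
> **Step 3 (Scoring).** Each running audit of length $L$ adds $T(\mathbf 1[\sigma_k=L]-\mathbf 1[\sigma_k=0])\,z_k(p_k)$ to its score. It is dropped if the score falls below $-3M\sqrt L$. It *wins* if it completes its block with score at least $2M\sqrt L$.
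>
> **Step 4 (Restarting).** Once more than $2\iota$ audits of one length have won in the stage, end the stage and set $n=1$. If the stage finishes without this happening, double $n$.

## IV. Regret Analysis

### A. On the Upper Bound

**Proposition 3.** With probability at least $1-\varepsilon$, for every partition of the horizon into intervals $J_1,\dots,J_S$,
$$R_K\lesssim\sqrt{DNISK}+\sqrt D\sum_{i}E(J_i)+C .$$

*Proof:* See Appendix II-C.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let every $A_k$ have type $(Q,\nu)$. This is automatic for $Q=\nu=26N$. Given only $N,I,K,Q,\kappa,\varepsilon$, Algorithm 1 uses $\widetilde O(NQ^4)$ arithmetic operations per round. With probability at least $1-\varepsilon$,
$$R_K\lesssim Q\Big[\sqrt{\nu NIK}+C+(\nu NI\kappa B)^{1/3}K^{2/3}+(\nu NI)^{2/5}(\kappa W)^{1/5}K^{4/5}\Big].$$

*Proof:* See Appendix II-D.

### B. On the Lower Bounds

**Theorem 3.** Let $N\ge64I$ and let the noise variance be $1$. Every algorithm has the following expected regret on some environment of each class below.

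(a) For $K\ge N/I$, type $(1,5)$, $\kappa=3$, and budgets at most $B,C,W$:
$$\Omega\Big(\min\big\{IK,\ \sqrt{NIK}+C+(NIB)^{1/3}K^{2/3}+(NI)^{2/5}W^{1/5}K^{4/5}\big\}\Big).$$

(b) For $K\ge N^2$, $\kappa=N$ and $B=C=W=0$: $\ \Omega(N\sqrt{IK})$.

(c) In the setting of (b), restricted to type $(1,O(\nu))$ with $1\le\nu\le\sqrt N$: $\ \Omega\big(\sqrt{\nu NIK/\log(NK)}\big)$.

*Proof:* See Appendix II-E.

### C. Further Discussions

The table gives the factor in front of each rate, up to logarithms, for bounded $I$, $\kappa$, $1/\alpha$ and $\mathrm{Pe}$.

| Dynamics | $\sqrt K$ | $C$ | $B^{1/3}K^{2/3}$ | $W^{1/5}K^{4/5}$ |
|---|---|---|---|---|
| Known, as stated in [1] | $N^2$ | $N^{5/2}$ | $N^2$ | not applicable |
| Unknown, admissible | $N^2$ | $N$ | $N^{5/3}$ | $N^{9/5}$ |
| Unknown, Proposition 2(b) | $N$ | $1$ | $N^{2/3}$ | $N^{4/5}$ |
| Unknown, type $(1,O(1))$ | $N^{1/2}$ | $1$ | $N^{1/3}$ | $N^{2/5}$ |

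The budgets in [1] are Euclidean. In those units, our entries $N$ and $N^{5/3}$ become at most $N^{3/2}$ and $N^{11/6}$. The last two rows use the same algorithm, with $Q=1$ and $\widetilde O(N)$ operations per round. The last row covers Proposition 2(c) and is minimax optimal by Theorem 3(a).

Several limits remain. For general admissible matrices, the factor in front of $\sqrt K$ lies between $N$ and $N^2$, and we do not determine it. Our setting does not contain that of [1], whose known matrices may be signed and may vary arbitrarily. We leave open a polynomial-time analogue of Theorem 2 for unknown signed matrices. Disturbances here cannot react to the agents and, as in [1], travel is free. We have not optimized the logarithmic factors or run simulations.

## V. Conclusion

For source seeking, positivity can replace knowledge of the dynamics. All power-bounded positive systems share one linear model of polynomial size. Learning in that model attains the optimal rates under external disturbances, internal disturbances and drifting dynamics, without knowing their sizes.

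## Appendix I: Proofs for the Shared Model

### A. Proof of Proposition 1

We first show that
$$\|(e^{\mathrm it}-P)x\|_\infty\ge\frac{|t|}{26N}\|x\|_\infty\qquad\text{for }|t|\le\frac1{4N}. \tag{2}$$
By conjugation and scaling, take $t>0$ and $\|x\|_\infty=1$. Call the left side $\eta$, and suppose $\eta<t/(26N)$. Define
$$H(\psi)=\max\{0,\ \max_s\mathrm{Re}(e^{-\mathrm i\psi}x_s)\}.$$
Each $e^{\mathrm it}x_s$ is within $\eta$ of the convex hull of $0,x_1,\dots,x_N$. Hence
$$g(\psi):=H(\psi-t)-H(\psi)\le\eta .$$
The function $H$ is $1$-Lipschitz and attains the value $1$. Going around the circle from a maximizer in steps of $t$ gives $H\ge1-2\pi\eta/t-t\ge1/2$ everywhere.

Thus $H$ is the support function of a polygon with at most $N$ vertices. The circle splits into at most $N$ arcs, of lengths $l_j$, inside which $H''=-H\le-1/2$. When $[\psi-t,\psi]$ lies inside one arc, $g'(\psi)\ge t/2$. Therefore
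$$\int_0^{2\pi}|g|\ \ge\ \frac t8\sum_j(l_j-t)_+^2\ \ge\ \frac{t(2\pi-Nt)^2}{8N}\ \ge\ \frac{4t}N .$$
On the other hand, $\int g=0$ and $g\le\eta$ give $\int|g|\le4\pi\eta$. This contradiction proves (2).

For general $\theta$, Dirichlet's approximation theorem gives $q\le26N$ and $p$ such that $t=q\theta-2\pi p$ satisfies $|t|\le2\pi/(26N)\le1/(4N)$. The matrix $P^q$ satisfies the same hypotheses as $P$. Factoring $e^{\mathrm iq\theta}-P^q$ and applying (2) gives
$$q\,\|(e^{\mathrm i\theta}-P)x\|_\infty\ge\|(e^{\mathrm it}-P^q)x\|_\infty\ge\frac{q\,|\theta-2\pi p/q|}{26N}\|x\|_\infty .\qquad\blacksquare$$

### B. Proof of Proposition 2

(a) Let $y=\sum_{j\ge0}e^{-j/K}A^j\mathbf 1$ and $Y=\mathrm{diag}(y)$. Then $y\ge\mathbf 1$, $\|y\|_1\le2\kappa NK$ and $e^{-1/K}Ay=y-\mathbf 1$. So $P=e^{-1/K}Y^{-1}AY$ is nonnegative with row sums at most $1$. Proposition 1 gives (1) for $\|x\|_*=\|Y^{-1}x\|_\infty$.

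(b) Use the same norm. For $|\theta|\le1/(4N)$, apply (2). For $1/(4N)\le|\theta|\le\pi$, put $\alpha'=\alpha/e$, so that $\|P-\alpha'\mathrm{Id}\|_\infty\le1-\alpha'$. For $\|x\|_\infty=1$,
$$\|(e^{\mathrm i\theta}-P)x\|_\infty\ge|e^{\mathrm i\theta}-\alpha'|-(1-\alpha')\ge\alpha'(1-\cos\theta)\ge\frac{\alpha'|\theta|}{20N}.$$

(c) Use the Euclidean norm. Let $w=x^*Ax$ with $\|x\|_2=1$. Since $\|A-\alpha\,\mathrm{Id}\|_2\le1-\alpha$, we have $|w-\alpha|\le1-\alpha$. Equivalently, $2\alpha\,\mathrm{Re}(1-w)\le1-|w|^2$. Hence $|1-w|\le b(1-|w|)$ with $b=(1+\mathrm{Pe})/\alpha$. For $z=e^{1/K+\mathrm i\theta}$ and $|\theta|\le\pi$,
$$2|\theta|/\pi\le|z-1|\le(1+b)|z-w|\le(1+b)\|(z-A)x\|_2 .\qquad\blacksquare$$

### C. Proof of Lemma 1

Put $\chi=2\kappa NK$, $R(z)=(z-A)^{-1}$, and
$$z=e^{1/K+\mathrm i\theta},\qquad u=d_Q(\theta)/(6\nu),\qquad\zeta(\theta)=ze^{-u}.$$
The Neumann series gives $\|R(z)\|_1\le\kappa K$. The segment from $z$ to $\zeta$ has length at most $eu$, and $eu\|R(z)\|_*\le1/2$ by (1). So the resolvent exists on this segment, with norm at most $2\|R(z)\|_*$.

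The spectral radius of $A$ is at most $1$, so the curve $\zeta$ encloses the spectrum. Thus
$$A^t\phi=\frac1{2\pi\mathrm i}\int_0^{2\pi}\zeta^tR(\zeta)\phi\;\zeta'(\theta)\,d\theta,\qquad\|R(\zeta)\phi\|_1\le\chi^3,\quad|\zeta'|\le2e. \tag{3}$$

Cut the range of $t=k-a$ greedily into intervals $\{m,\dots,m+\lfloor m/(14\nu)\rfloor\}$. There are $O(\nu\log K)$ of them.

Write $\zeta=\omega e^w$, where $\omega$ is a root of unity of order at most $Q$ nearest to $e^{\mathrm i\theta}$. Then $\mathrm{Re}\,w=1/K-u$ and $|w|\le1/K+7\nu u\le5$. On the interval starting at $m$, replace $\zeta^t$ by
$$\omega^te^{mw}\sum_{j<\iota}\frac{((t-m)w)^j}{j!}. \tag{4}$$
The error is at most
$$2^{-\iota}|e^{mw}|\,e^{2(t-m)|w|}\le2^{-\iota}e^{2-mu+14\nu(t-m)u}\le e^22^{-\iota}.$$
So (3) changes by at most $2e^3\chi^32^{-\iota}\le\varepsilon/(NK)$.

Expression (4) is a combination of the functions $k^j\mathbf 1[k\equiv p\bmod q]$, with coefficients of absolute sum at most $Qe^6(K+1)^\iota$. After integrating and taking real parts, this sum is at most $2e^7\chi^3Q(K+1)^\iota\le2^{\iota^2}$. Hence $\|v\|_2\le1$. ∎

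### D. Proof of Theorem 1

The intervals in Lemma 1 do not depend on $A$. Taking $Q=\nu=26N$ and using the $D$ features on each interval gives the upper bound.

For the lower bound we may assume $N$ is large. Every $\theta$ has some $q\le N$ and $p$ with $t:=|\theta-2\pi p/q|\le2\pi/(qN)$. The angles for which some $q\le N/4$ works have measure at most $\pi$. Fix any other angle, so that $q>N/4$.

Let $\omega=e^{2\pi\mathrm i/q}$. The ray at angle $\theta$ meets the regular $q$-gon at a point $\mu=(1-\gamma)\omega^p+\gamma\omega^{p\pm1}$ with $\gamma\in[0,1]$. For an absolute constant $c\ge1$,
$$|\mu|=\frac{\cos(\pi/q)}{\cos(\pi/q-t)}\ge1-t\tan\frac\pi q\ge1-\frac c{N^3}.$$
Let $Z$ be the cyclic shift on $q$ sites. The admissible matrix $(1-\gamma)Z^p+\gamma Z^{p\pm1}$, padded with zeros, has eigenvalue $\mu$ with eigenvector $(\omega^j)_j$. This vector is a combination of four vectors in $[0,1]^N$ with coefficients $\pm1,\pm\mathrm i$. So the complexified subspace approximates $(\mu^k)$ within $1/4$.

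Restrict to $k<n:=\lfloor N^3/(4c)\rfloor$. There $|\mu^k-e^{\mathrm ik\theta}|\le1/4$. Hence the orthogonal projection of $(e^{\mathrm ik\theta})_{k<n}$ onto the restricted subspace has squared norm at least $3n/4$. The average of this squared norm over all $\theta$ equals the dimension of that subspace, which is therefore at least $3n/8$. ∎

If plane rotations were allowed, the same averaging would apply to every $\theta$ with $n=K$, and would give dimension $\Omega(K)$.

## Appendix II: Proofs of the Regret Bounds

In parts A–D, replace each noise by $0$ when its magnitude exceeds $\sqrt{2\iota}$. With high probability this changes nothing. The noises remain centered, and $|z_k(s)|\le G:=2\sqrt\iota$.

We use the following standard fact. If $Y_i\in[0,1]$ are adapted with conditional means $\mu_i$, then with high probability all partial sums satisfy
$$\sum Y_i\le2\sum\mu_i+\iota,\qquad\sum\mu_i\le2\sum Y_i+2\iota. \tag{5}$$
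This is Ville's inequality for the supermartingales $\exp\sum(Y_i-2\mu_i)$ and $\exp\sum(\mu_i/2-Y_i)$.

### A. Proof of Lemma 2

Condition on the shown rounds, which fixes the layers. Minimality of $j_k$, or the bound on $\|x_k\|_2$ for the lowest layer, gives
$$4^{-j_k}<x_k^\top V_{k,j_k}^{-1}x_k\le4^{1-j_k}. \tag{6}$$

**Requests.** Since $V_{k,j}\preceq(1+K2^{j+4\iota^2})\mathrm{Id}$ and $\|x_k\|_2\ge1$, the layers exist and satisfy $|j_k|=O(\iota^2)$. In this range, $\log\det V_{k,j}\lesssim D$.

Each round of layer $j$ multiplies $\det V_{\cdot,j}$ by more than $1+2^{-j}$. So the number of such rounds is
$$n_j\lesssim D\max\{1,2^j\}. \tag{7}$$
Hence $\sum_k\rho_k\lesssim D\beta$, and (5) bounds the number of requests.

**Noise.** Let $k$ have $\rho_k<1$ and put $j=j_k$, so that $2^j>\beta$. For $t<k$ with $j_t\le j$, we have $V_{k,j}\succeq V_{t,j_t}$. Then (6) gives
$$|a_{k,t}|\le4\cdot2^{-j},\qquad\sum_ta_{k,t}^2\le2^jx_k^\top V_{k,j}^{-1}x_k\le4\cdot2^{-j}.$$
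Also $1/\rho_t\le2^j/\beta$. The variables $a_{k,t}(y_t-\tilde\phi_t(s))$ are independent and centered. They are bounded by $8G/\beta$ and have total variance at most $4G^2/\beta$. By Bernstein's inequality, their sum exceeds $\lambda$ in magnitude with probability at most $2e^{-\iota}$.

**Bias.** Put $b_t=\tilde\phi_t(s)-\langle v,x_t\rangle$. Then
$$\sum_ta_{k,t}\tilde\phi_t(s)-\tilde\phi_k(s)=-x_k^\top V_{k,j_k}^{-1}v-b_k+\sum_ta_{k,t}b_t .$$
The first term has magnitude at most $2^{1-j_k}$. By (7), these magnitudes sum to $\lesssim D$ over predicted rounds.

It remains to show that $\sum_k|a_{k,t}|\lesssim\sqrt D$ for each $t$, where $k$ ranges over predicted rounds. Fix a layer $j\ge\max\{j_t,0\}$. The quantity $x_t^\top V_{k,j}^{-1}x_t$ is nonincreasing in $k$, and is at most $4^{1-j_t}$ at $k=t$. By the Sherman–Morrison formula and (6), each later round $k$ of layer $j$ lowers it by at least $2^j(x_k^\top V_{k,j}^{-1}x_t)^2/5$. Therefore
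$$\sum_{k>t,\ j_k=j}a_{k,t}^2\le20\cdot2^{-j}.$$
Cauchy–Schwarz and (7) bound this layer's contribution by $\widetilde O(\sqrt D)$. Summing over the $O(\iota^2)$ layers finishes the proof. ∎

### B. Proof of Lemma 3

Give each predictor its own independent copy of the noise. This preserves the law of the run, since a site is measured at most once per round. Order the predictors by level and then by site. The rounds shown to a predictor depend only on earlier predictors, so Lemma 2 applies to each.

Fix a round and write $f=\tilde\phi_k$. Let $e_\ell(s)$ be the positive part of the absolute level-$\ell$ prediction error at $s$ minus $\lambda_\ell$, and let it be $0$ if no prediction was made. Put $e_0=0$ and $\lambda_0=1$. Any two sites undecided after level $\ell\ge0$ satisfy
$$f(s)-f(s')\le6\lambda_\ell+e_\ell(s)+e_\ell(s'). \tag{8}$$
We track the value of the best set consistent with the decisions made so far. Let $U$ be its undecided part before a step.

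In step (a), exchange each requested site outside $U$ with a distinct unrequested site of $U$. By (8), the value drops by at most $6\lambda_{\ell-1}$ per request, plus $\sum_se_{\ell-1}(s)$.

In step (b), let $\hat U$ consist of the $m$ undecided sites with the largest predictions. Match the sites $s\in U\setminus\hat U$ with the sites $s'\in\hat U\setminus U$. Exchange a pair whenever $s$ is discarded or $s'$ receives an agent. The resulting set is consistent with the step. In each exchanged pair, the prediction at $s'$ exceeds that at $s$ by more than $2\lambda_\ell$. So the value drops by at most $\sum_se_\ell(s)$.

By (8), the final assignment costs at most $6I\lambda_{\ell^*}+\sum_se_{\ell^*}(s)$.

Summing over rounds with Lemma 2, the measured regret is
$$\lesssim\ \sum_{\ell=1}^{\ell^*}DN2^\ell+In2^{-\ell^*}+\sqrt D\,E([a,b]).$$
The choice of $\ell^*$ makes the first two terms $O(\sqrt{DNIn})$. ∎

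### C. Proof of Proposition 3

Put $\Lambda=\iota^{c_1}\sqrt D$. Call an interval $J$ *dirty* if $\Lambda E(J)>M\sqrt{|J|}$, and *clean* otherwise. Let $\Gamma$ be the maximum of $\sum M\sqrt{|J|}$ over families of disjoint dirty intervals.

In a stage, let $r(J)$ be the measured regret of the main seeker's proposals on $J$. Define $r'(J)$ in the same way for an audit. Each round contributes a number in $[0,I]$.

The main seeker uses only the draws $\sigma_k$, its own coins and its own measurements. Continuing it fictitiously after a restart therefore defines $r$ on the whole nominal stage, *independently of which blocks are audited*.

**Concentration.** Given the draws $\sigma_k$, a seeker keeps a fixed set of rounds, so Lemma 3 applies. Each proposal is kept with conditional probability $1/T$, so (5) transfers the bound to all proposals. For large $c_1$, every prefix $J$ of a stage or of an audit's life thus satisfies, respectively,
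$$r(J)\le M\sqrt n+\Lambda E(J),\qquad r'(J)\le M\sqrt L+\Lambda E(J). \tag{9}$$
A score increment is bounded by $TIG\le M$, and its conditional mean is that round's $r-r'$. Azuma's inequality gives, on every prefix of an audit's life,
$$|\text{score}-(r(J)-r'(J))|\le M\sqrt L. \tag{10}$$
These bounds hold with high probability, as do the applications of (5) below. A union bound gives total failure probability at most $\varepsilon$.

Call a block $J$ *heavy* if $r(J)\ge5M\sqrt{|J|}$. Inequalities (9) and (10) have three consequences.

1. A winning audit has $r(J)\ge M\sqrt L$.
2. An audit of a clean heavy block is never dropped, and it wins if the block is completed.
3. Over the life of any audit, $r'\le r+5M\sqrt L$, because its score stays at least $-4M\sqrt L$.

**Regret of a stage.** By (5), there are at most $2\sqrt{n/L}+\iota$ audits of length $L$. By consequence 3, the measured regret actually incurred is $\lesssim r(\text{stage})+M\sqrt n$.

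No single round is heavy. Splitting heavy blocks in half therefore gives, by induction,
$$r(J)\le5M\sqrt{|J|}+10M\sum_{\text{heavy }J'\subseteq J}\sqrt{|J'|}$$
for every block $J$. The rounds actually played in the stage form a disjoint union of at most $T$ blocks.

Suppose $u$ clean heavy blocks of length $L$ are completed. By consequence 2, at most $2\iota+1$ of them were audited. Apply (5) to the audit coins of such blocks in time order. This gives $u\sqrt L\le8\iota\sqrt n$. Hence the measured regret of the stage is
$$\lesssim\ M\sqrt n+\sum_{\text{completed dirty blocks }J}M\sqrt{|J|}. \tag{11}$$

**Restarts.** An *epoch* is a maximal run of stages with $n=1,2,4,\dots$. Suppose an epoch ends in a stage of nominal length $n$, through wins of length $L$. Let $u$ now count the completed blocks of that length with $r(J)\ge M\sqrt L$.

Consequence 1 and (5) give $2\iota<2u\sqrt{L/n}+\iota$. Hence $r(\text{stage})>3M\sqrt n$, and (9) gives $\Lambda E(\text{stage})>2M\sqrt n$. The epoch contains the stage and has length between $n$ and $2n$, so it is dirty.

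**Summation.** The terms $M\sqrt n$ in (11) grow geometrically within an epoch. They total $O(\Gamma)$ over epochs ending in a restart, and $O(M\sqrt K)$ over the last epoch. The dirty blocks of any one length are disjoint, so they contribute at most $\Gamma$. The total measured regret is thus $\lesssim M\sqrt K+\Gamma$.

In a family of disjoint dirty intervals, fewer than $S$ cross a boundary of the given partition. These contribute at most $M\sqrt{SK}$. Those inside $J_i$ contribute at most $\Lambda E(J_i)$, because $E$ is superadditive. So
$$\Gamma\le M\sqrt{SK}+\Lambda\sum_iE(J_i).$$
Finally, true and measured regret differ by at most $\|\xi_k\|_1$ in round $k$. ∎

### D. Proof of Theorem 2

Fix an integer $L\in[1,K]$. Cut the horizon into at most $2K/L$ windows of length at most $L$. In a window starting at $a$,
$$\phi_k-A_a^{k-a}\phi_a=\sum_{t=a}^{k-1}A_a^{k-1-t}\big((A_{t+1}-A_a)\phi_t+\delta_t\big).$$
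This has $\ell_1$ norm at most $\kappa(LW'+B')$, where $W'$ and $B'$ are the budgets spent in the window.

Subdivide each window by Lemma 1. We obtain $S\lesssim\nu K/L$ intervals with total misfit at most $C+\kappa LB+\kappa L^2W+1$. With $X=K\sqrt{\nu NI}$, Proposition 3 gives
$$R_K\lesssim Q\big[X/\sqrt L+C+\kappa LB+\kappa L^2W\big].$$
Choosing
$$L=\big\lfloor\min\{K,\ (X/(\kappa B))^{2/3},\ (X/(\kappa W))^{2/5}\}\big\rfloor$$
proves the bound. If this number is $0$, the claimed bound exceeds $X\ge IK$ and holds trivially.

At any time there are $\widetilde O(N)$ predictors. Each maintains $O(\iota^2)$ inverse matrices of order $D$ by rank-one updates, together with the weighted sums of $x_ty_t$. A round therefore costs $\widetilde O(ND^2)$ operations. ∎

### E. Proof of Theorem 3

Form $I$ groups of $m=\lfloor N/(2I)\rfloor\ge32$ *candidate* sites. For $L\ge m$, put $\Delta=\sqrt{m/L}/100$.

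An *episode* is a set of at most $L$ rounds, for which each group has an independent, uniformly random *source*. During the episode, sources have value $1/2+h_k$, other candidates have value $1/2$, and no other site exceeds $1/2$. Here $0\le h_k\le\Delta$, with $h_k=\Delta$ in at least $3L/4$ rounds. No other value of the field depends on these sources.

**Lemma 4.** The expected regret in an episode is at least $\Delta IL/4$.

*Proof:* Fix one group and all other random choices. Let $X_j\le L$ count the visits to site $j$ among the first $4L$ visits to this group in the episode. Let $\mathbb P_j$ be the law when $j$ is the source, and $\mathbb P_0$ the law when the group has no source. Stop both at the $4L$-th visit.

Their divergence is $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\Delta^2\,\mathbb E_0X_j/2$. Pinsker's and Jensen's inequalities give
$$\frac1m\sum_j\mathbb E_jX_j\le\frac{4L}m+L\Delta\sqrt{\frac Lm}\le\frac L4 .$$
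At most $I/4$ groups receive more than $4L$ visits, and each yields at most $L$ visits to its source. So sources receive at most $IL/2$ visits in expectation. The expected regret is at least $\Delta(3IL/4-IL/2)$. ∎

**Part (a).** It suffices to obtain each term separately. A run of $\lfloor K/L\rfloor$ consecutive episodes has regret $\Omega(K\sqrt{NI/L})$. Taking $A=\mathrm{Id}$ and $L=K$ gives the first term.

For $C$, take $A=\mathrm{Id}$. Give fixed random sources the value $\min\{1,C/(IK)\}$ and all other sites the value $0$, and set $\xi_k=-\phi_k$. The measurements carry no information, so the regret is $\Omega(\min\{IK,C\})$.

For $B$, take $A=\mathrm{Id}$ and move the sources between episodes using $\delta_k$. This costs $O(K\sqrt{NI}\,L^{-3/2})$. Choose $L$ of order $(K\sqrt{NI}/B)^{2/3}$.

For $W$, let $8$ divide $L$. In the $i$-th round of an episode, $0\le i<L$, put $h=\Delta\min\{1,8i/L,8(L-i)/L\}$. Let $h_k(s)$ denote the desired excess of candidate $s$ over $1/2$. Give each candidate a private site $\bar s$ held at $1/2$, and set
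$$\phi_{k+1}(s)=\Big(1-\frac1L\Big)\phi_k(s)+\frac{1+u_k(s)}L\,\phi_k(\bar s),$$
$$u_k(s)=2L\big(h_{k+1}(s)-h_k(s)\big)+2h_k(s).$$
This produces the desired field, and $|u_k(s)|\le18\Delta\le1$. The matrices consist of nonnegative triangular $2\times2$ blocks. Their powers have $\ell_1$ norm at most $3$, and their resolvents in (1) have $\ell_1$ norm at most $3\pi/(2d_1(\theta))$.

Each source contributes variation $O(\Delta/L)$ per episode, for a total of $O(K\sqrt{NI}\,L^{-5/2})$. Choose $L$ of order $(K\sqrt{NI}/W)^{2/5}$.

In the last two constructions, if the prescribed $L$ exceeds $K$, the first term dominates up to a constant. If it is below $m$, take $L$ of order $m$, which gives $\Omega(IK)$.

**Part (b).** Let $q=\lfloor N/2\rfloor$ further sites form a clock that passes a token of value $1/2$ around a cycle. The episodes are the residue classes modulo $q$, so $L=\lceil K/q\rceil$.

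A candidate's row of $A$ has entry $1$ in each clock column and zeros elsewhere. Raise the entry to $1+2\Delta$ when the candidate is a source in the following residue class. Start the field on its periodic orbit. The matrix is fixed and admissible with $\kappa=N$. Lemma 4 gives regret $q\Delta IL/4=\Omega(N\sqrt{IK})$.

**Part (c).** By (a), we may assume that $\nu$ exceeds a large multiple of $\log(NK)$. Replace the cycle by a line of $n=\lfloor\nu^2/4\rfloor$ sites, with the token starting at the first. Each site passes on a fraction $a=n/K$ of its content per round.

By binomial concentration, all but $(NK)^{-10}$ of the token lies within $w=\Theta(\sqrt n\log(NK))$ of position $ak$ for $k\le K/2$. Between positions $2w$ and $n/2-2w$, place $\Omega(n/w)$ segments of length $16w$, spaced $3w$ apart. Candidates read the clock as in (b), with the extra weight $2\Delta$ on the segments for which they are sources.

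Up to errors of $(NK)^{-10}$, each segment defines an episode with $L=\Theta(w/a)$. Errors of this size change the expected regret by less than $1$. Lemma 4 therefore gives the stated bound.

To check the type, use the weighted $\ell_1$ norm with weight $e^{-j/n}$ on clock site $j$ and weight $1/N$ elsewhere. The shift along the line has norm at most $\gamma=e^{-1/n}$. For $z=e^{1/K+\mathrm i\theta}$ with $|\theta|\le\pi$, Cauchy–Schwarz gives
$$|z-1+a|-a\gamma\ge\sqrt{a^2+\theta^2/5}-a\gamma\ge|\theta|\sqrt{(1-\gamma^2)/5}\ge\frac{|\theta|}{\sqrt{10n}}.$$
So the clock block has resolvent norm $O(\nu/|\theta|)$. The block mapping the clock to the candidates has norm at most $2$, and all other blocks vanish. Hence $A$ has type $(1,O(\nu))$. ∎
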